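# Optimal Classifiers for a Union of Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness to several perturbation types is usually measured against their union. A linear model cannot tell this union from its convex hull, and on Gaussian data linear models are optimal against every symmetric convex set of perturbations. We ask which model is optimal against the union itself.

We show that it is in general non-linear, and we compute it exactly in two regimes. Its decision boundary is a corrugated hyperplane, given by a ratio of theta functions. We then determine how much non-linearity can gain. If perturbations have Euclidean norm at most $r$ noise standard deviations, the largest gain in accuracy, over all dimensions and any number of types, is $e^{-\pi^2/(2r^2)}$ up to factors polynomial in $r$. For large perturbations, a non-linear model can withstand $\ell_1$, $\ell_2$ and $\ell_\infty$ budgets that are $\Theta(d^{1/8})$ times those that break all linear models, and no family of $\ell_p$-balls gives a larger order.

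## 1 Introduction

A classifier that resists one type of adversarial perturbation often fails against another. Tramèr and Boneh [12] formalized two adversaries with access to several types. The *union adversary* picks one type for each input, and has become a standard benchmark [3, 10]. The *affine adversary* may divide its budget between types, and so controls their convex hull.

Against a linear classifier the two are equally strong [2, 12], a fact that underlies fast methods for multi-norm training [3]. Tramèr and Boneh also give an example, built on a discrete feature, in which a non-linear classifier separates them [12, Appendix I]. For two Gaussian classes one might expect no separation, because linear classifiers are optimal against each single type and against the affine adversary [1, 4, 6]. The union lies between these cases, but it is not convex. We thus ask:

> *What is the best classifier against a union of perturbations on Gaussian data, and how much better is it than a linear one?*

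The answer depends on an arithmetic feature of the attack. An adversary that chooses between two perturbations $u_1$ and $u_2$ has no choice at all modulo $u_1-u_2$. A periodic decision boundary exploits this, and we prove that it can be exactly optimal. This gives the optimal risk against $\ell_1$ and $\ell_\infty$-noise for the Gaussian version of the task in [12], for essentially all budgets too small to cancel a feature's mean. When the noise is large, it also covers unions of any number of polytopes, under a discreteness condition that always holds for two types.

We next bound the gain from non-linearity for arbitrary types. For small perturbations it is exponentially small, uniformly in the dimension and the number of types, and we find the exact constant in the exponent. The proof rests on a new inequality for the Gaussian measure of a Minkowski sum with a non-convex set.

Finally, we consider large perturbations. Here non-linearity is worth at most a factor of $2$ in the budget for two types, but a factor of order $d^{1/8}$ for three $\ell_p$-norms.

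## 2 Union and Affine Adversaries on Gaussian Data

In prior work, the optimal robust classifier for two Gaussians was found for convex perturbation sets [1, 4, 6]. As in [1], our lower bounds transport the two classes towards each other. The results we know for non-convex sets are approximate. Delgosha et al. [5] study $\ell_0$-attacks asymptotically, and Goldenshluger et al. [7] combine pairwise linear tests into near-optimal tests for unions of convex hypotheses.

The periodicity we exploit is known as an obstruction to coupling Gaussians. Sufficiently subgaussian centered vectors are sums of three standard Gaussians [8], but not always of two, an observation that goes back to Talagrand (see [11]). Closest to our work, Liu, Sah and Sawhney [9] construct a walk with steps $0,\pm1$ that preserves a wide Gaussian and rarely uses the step $0$. We borrow their idea of conditioning on a coset of a lattice.

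### 2.1 A Gaussian Classification Task

Let $y$ be uniform on $\{-1,+1\}$ and let $x\sim\mathcal N(y\mu,\sigma^2I_d)$. The perturbation types $S_1,\dots,S_n$ are compact convex sets, symmetric about $0$. Other covariances reduce to this case by a linear change of variables. The union and affine adversaries control the sets
$$U=S_1\cup\dots\cup S_n,\qquad K=\operatorname{conv}U.$$
The risk of a Borel classifier $f$ against a set $S$ is $\Pr[\exists u\in S: f(x+u)\ne y]$. For $S=U$ this is the risk $\mathcal R^{\max}_{\rm adv}$ of [12]. We write $\mathrm{OPT}(S)$ for its infimum over all classifiers, and $\mathrm{LIN}(S)$ for its infimum over linear ones. The Euclidean norm is $|\cdot|$, and $\phi,\Phi,\bar\Phi$ are the standard normal density, distribution function and tail.

Let $z$ be the point of $K$ closest to $\mu$, and let $w=\mu-z$. For any symmetric set $S$,
$$2z\in S+S\quad\Longrightarrow\quad \mathrm{OPT}(S)\ge\bar\Phi(|w|/\sigma).\tag{1}$$
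Indeed, if $2z=a+b$, shifting the classes by $-a$ and $+b$ leaves their means $2w$ apart. Since $w\cdot u\le w\cdot z$ on $K$, the classifier $\operatorname{sign}(w\cdot x)$ attains this bound against $K$. Together with the equivalence of $U$ and $K$ for linear models, this gives the known formula
$$\mathrm{LIN}(U)=\mathrm{OPT}(K)=\bar\Phi(|w|/\sigma).\tag{2}$$
So $\mathrm{LIN}(U)-\mathrm{OPT}(U)$ is both the gain from non-linearity and the extra damage done by an affine adversary.

### 2.2 Linear Classifiers are Not Optimal for Unions

Suppose $w\neq0$. The perturbations that do the most harm to the best linear classifier form the *contact set*
$$F=\{u\in U: w\cdot u=w\cdot z\}.$$
We have $z\in\operatorname{conv}F$. Fix $u_0\in F$, and let $\Gamma$ be the additive group generated by $F-F$. A classifier that is periodic under $\Gamma$ sees all perturbations in $F$ as the same one.

**Claim 1.** *If $w\ne0$ and $2(z-u_0)$ is not in the closure of $\Gamma$, then $\mathrm{OPT}(U)<\mathrm{LIN}(U)$ for every $\sigma>0$.*

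The proof is in Appendix A. To illustrate, take two types that both matter, in the sense that $z\notin U$. Then $z=\beta u_1+(1-\beta)u_2$ with $u_i\in F\cap S_i$ and $0<\beta<1$. If $F\cap S_1$ and $F\cap S_2$ have disjoint affine hulls, Claim 1 and (1) show that *a linear classifier is optimal if and only if $\beta=1/2$*.

The hulls are disjoint when both types are strictly convex. They are also disjoint for $\ell_1$ and $\ell_\infty$-balls whose radii have a non-integer ratio $\epsilon_1/\epsilon_\infty$, since a common point would have entries in $\{0,\pm\epsilon_\infty\}$ and $\ell_1$-norm $\epsilon_1$.

### 2.3 The Optimal Classifier is a Ratio of Theta Functions

A natural strategy is to discard all information along $\Gamma$ and run the likelihood-ratio test on $\mathbb R^d/\Gamma$. We show that the adversary can make the discarded information useless, so that this strategy is exactly optimal. Our first result holds at every noise level.

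**Theorem 2.** *Let $n=2$, and let $u_1\in S_1$ and $u_2\in S_2$ be distinct. Assume that each $u_i$ maximizes over $S_i$ both the inner product with $\mu-u_1$ and the inner product with $\mu-u_2$. Then $z=\beta u_1+(1-\beta)u_2$ for some $\beta\in[0,1]$. If $0<\beta<1$, put*
$$v=u_1-u_2,\qquad t(x)=\frac{v\cdot x}{|v|^2},\qquad \vartheta(t)=1+2\sum_{k\ge1}e^{-2\pi^2\sigma^2k^2/|v|^2}\cos(2\pi kt).$$
*Then an optimal classifier against $U$ is*
$$f(x)=\operatorname{sign}\left(\frac{2\,w\cdot x}{\sigma^2}+\log\frac{\vartheta(t(x)-\beta)}{\vartheta(t(x)+\beta)}\right),$$
*and*
$$\mathrm{OPT}(U)=\frac12\int_0^1\!\!\int_{\mathbb R}\min_{y=\pm1}\Big\{\phi\big(s-y|w|/\sigma\big)\,\vartheta(t-y\beta)\Big\}\,ds\,dt.$$
*A linear classifier is optimal if and only if $\beta\in\{0,\frac12,1\}$.*

The proof is in Appendices B and C.

Theorem 2 applies to the task of Tsipras et al. [13] in the Gaussian form used in [12, Section 2.4]. There $x_0\sim\mathcal N(y,\alpha^{-2})$ and $x_1,\dots,x_d\sim\mathcal N(y\eta,1)$, with $\eta=\alpha/\sqrt d$. Take $\ell_1$ and $\ell_\infty$-balls with positive radii such that
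$$\epsilon_\infty\le\eta,\qquad \max(\epsilon_1,\epsilon_\infty)\le1-1/(\alpha\sqrt d).$$
Rescaling $x_0$ by $\alpha$ gives $\sigma=1$. In the plane with coordinates $(\alpha x_0,\sum_{i\ge1}x_i/\sqrt d)$, we have $\mu=(\alpha,\alpha)$ and we take
$$u_1=(\alpha\epsilon_1,0),\qquad u_2=(\alpha\epsilon_\infty,\epsilon_\infty\sqrt d).$$
These points maximize a functional $(g_0,g_1)$ over their respective balls whenever $0\le g_1\le\alpha\sqrt d\,g_0$. Both $\mu-u_1$ and $\mu-u_2$ satisfy this. For example, if $\epsilon_1=3/4$ and $\epsilon_\infty=\eta/2$, then $\beta\to8/13$ as $d\to\infty$, so no linear classifier is optimal.

For large noise, the same principle holds for any number of polytopes, including when they meet $F$ along whole faces.

**Theorem 3.** *Let $S_1,\dots,S_n$ be polytopes and let $\mu\notin K$. Assume that $z$ is in the relative interior of $\operatorname{conv}F$ and that $\Gamma$ is closed. Define*
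$$\Theta(x)=\int_\Gamma e^{-|x+g|^2/(2\sigma^2)}\,dg,\qquad H(x)=\log\frac{\Theta(x-\mu+u_0)}{\Theta(x+\mu-u_0)},\tag{3}$$
*where $dg$ is Haar measure. Then $\operatorname{sign}H$ is an optimal classifier against $U$ for all sufficiently large $\sigma$.*

The proof is in Appendix D. The first assumption holds for almost every $\mu\notin K$, since almost every such point is the sum of relative interior points of a face of $K$ and of its normal cone. The second always holds for two types, as $\Gamma$ is then a subspace plus a cyclic group. So Theorem 3 solves the $\ell_1\cup\ell_\infty$ problem at large noise, for every shape of covariance and almost every mean outside $K$.

### 2.4 Small Unions are (nearly) as Strong as Their Convex Hulls

The corrugations in Theorem 2 are exponentially small when $|v|\ll\sigma$. With many types in high dimension, one might hope to add up many such gains. We prove that this yields at most a polynomial factor.

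Let $\Delta(r)$ be the supremum of $\mathrm{LIN}(U)-\mathrm{OPT}(U)$ over all $d,n,\mu,\sigma$ and all types contained in the Euclidean ball of radius $r\sigma$.

**Theorem 4.** *There are universal constants $c,C>0$ such that, for $0<r\le1/2$,*
$$c\,r^2\,e^{-\pi^2/(2r^2)}\le\Delta(r)\le C\,r^{-C}e^{-\pi^2/(2r^2)}.$$

For comparison, an attack of this size can raise the risk by an amount of order $r$. The upper bound follows from a general inequality for the standard Gaussian measure $\gamma$.

**Theorem 5.** *There is a universal constant $C$ with the following property. If $F\subset\mathbb R^d$ is any compact set of diameter at most $R\le1$, then for every $z\in\operatorname{conv}F$ and every Borel set $A$,*
$$\gamma(A+F)\ge\gamma(A+z)-C\,R^{-C}e^{-2\pi^2/R^2}.$$

The proofs are in Appendices E and F. By Theorem 4, the constant $2\pi^2$ is optimal. The walk of [9] treats the case of two points and their midpoint.

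Theorem 5 says that an adversary restricted to $F$ can imitate the shift $z$. Choosing a point of $F$ independently of the noise would change the covariance by order $R^2$, so the choice must be correlated with the noise. The theorem also applies to arbitrary data with added Gaussian noise, by conditioning on the clean input. Against any classifier, a union adversary that sees the noise is then nearly as strong as an affine adversary that does not.

### 2.5 Large Unions of Three Norms are Much Weaker than Their Convex Hulls

For large perturbations, we measure the gain by the factor by which the budgets can grow. With two types, $2K\subset2U+2U$, so (1) limits this factor to $2$. With three norms it is polynomial in the dimension.

**Theorem 6.** *(a) If the types are $\ell_p$-balls, with any exponents $p\in[1,\infty]$ and any radii, then $\mathrm{OPT}(2d^{1/8}U)\ge\mathrm{LIN}(U)$.*

*(b) Let $d=1+\tau^4+\tau^8$ for a positive integer $\tau$. There are $\ell_1$, $\ell_2$ and $\ell_\infty$-balls and a mean $\mu$ such that, for every $\sigma$,*
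$$\mathrm{LIN}(U)=\tfrac12\qquad\text{and}\qquad \mathrm{OPT}\big(\tfrac\tau6U\big)\le3\,\bar\Phi\big(\tfrac1{6\sigma}\big).$$

The proof is in Appendix G. The classifier in (b) is a majority vote over three groups of features, each of which is vulnerable to only one norm.

## 3 Discussion and Open Problems

Analyses of multi-perturbation robustness often replace a union by its convex hull. On Gaussian data this is in general not exact. It is extremely accurate when the perturbations are smaller than the noise, and it can misjudge the tolerable budget by a power of the dimension when they are larger.

Several questions remain. We have not determined the power of $r$ in Theorem 4. The noise threshold in Theorem 3 depends on the mean and the polytopes, and below it we know the optimum only in cases such as Theorem 2. With three or more types, $\Gamma$ may fail to be closed, and the optimal risk may then depend on Diophantine properties of the budgets. Finally, our results concern optimal classifiers. We do not know whether adversarial training finds either kind of non-linearity.

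## A Proof of Claim 1 (Linear classifiers are not optimal)

Throughout the appendices, $G$ is a standard Gaussian vector. Sums of a Borel set and a compact set are analytic, and hence measurable.

We have $z-u_0\in\operatorname{span}\Gamma\subset w^\perp$. Characters separate points from closed subgroups. So there is $\xi\in\operatorname{span}\Gamma$ with $\xi\cdot\Gamma\subset2\pi\mathbb Z$ and $\sin(\xi\cdot(z-u_0))\neq0$. Choose the sign of $\xi$ to make this sine positive, and for $\delta>0$ let
$$h(x)=w\cdot x+\delta\sin(\xi\cdot x).$$

The function $h$ is odd and $\Gamma$-periodic. Comparing $u\in U$ with its nearest point in $F$ gives
$$h(x-u)-h(x-u_0)\ge w\cdot(z-u)-\delta|\xi|\operatorname{dist}(u,F).$$
The first term on the right is nonnegative. The right side is negative only if that term is $O(\delta)$, which by compactness forces $\operatorname{dist}(u,F)=o(1)$ as $\delta\to0$. So the right side is at least $-o(\delta)$, uniformly in $u$.

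As $w\cdot G$ and $\xi\cdot G$ are independent, the risk of $\operatorname{sign}h$ is at most
$$\mathbb E\,\bar\Phi\left(\frac{|w|^2+\delta\sin\big(\xi\cdot(z-u_0+\sigma G)\big)-o(\delta)}{\sigma|w|}\right).$$
The sine has mean $e^{-\sigma^2|\xi|^2/2}\sin(\xi\cdot(z-u_0))>0$. For small $\delta$, the risk is thus below $\bar\Phi(|w|/\sigma)$. ∎

## B A Criterion for Exact Optimality

In this appendix, $F$ may be any compact subset of $U\cap(z+w^\perp)$ whose differences generate a closed group $\Gamma$. Fix $u_0\in F$, put $F_0=F-z$ and $m=\mu-u_0$, and define $H$ by (3).

For a coset $T$ of $\Gamma$, let $\nu_T$ be the probability measure on $T$ whose Haar density is proportional to $e^{-|x|^2/(2\sigma^2)}$. Note that $T+F_0$ is a single coset. Let $P_\pm$ be the law of $\mathcal N(\pm m,\sigma^2I)$ modulo $\Gamma$, so that $H=\log(dP_+/dP_-)$.

**Lemma 7.** *Assume the following two conditions.*

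1. *For every coset $T$ and every Borel set $A\subset T$, we have $\nu_{T+F_0}(A+F_0)\ge\nu_T(A)$.*
2. *For each $i$ there is $u_i\in F$ such that $\nabla H(x)\cdot(u_i-u)\ge0$ for all $x$ and all $u\in S_i$.*

*Then $\operatorname{sign}H$ is optimal against $U$, and $\mathrm{OPT}(U)=\frac12\int\min(dP_+,dP_-)$.*

*Proof.* Let $f$ be any classifier and let $A=\{f=-1\}$. Its error on the class $+1$ is at least
$$\Pr[\mu+\sigma G\in A+F]=\Pr[w+\sigma G\in A+F_0].$$
Write the coset of $w+\sigma G$ as $T+F_0$. Then $T$ has law $P_+$. Since $w\perp\Gamma$, the conditional law of $w+\sigma G$ is $\nu_{T+F_0}$. By condition 1, the error is at least $\int\nu_T(A\cap T)\,dP_+$.

By reflection, condition 1 also holds for $-F_0$. So the error on the class $-1$ is at least $\int(1-\nu_T(A\cap T))\,dP_-$. The average of the two errors is at least $\frac12\int\min(dP_+,dP_-)$.

Conversely, integrate condition 2 along segments and use the periodicity of $H$. This gives $H(x-u)\ge H(x-u_0)$ and $H(x+u)\le H(x+u_0)$ for all $u\in U$. So $x\mapsto x-yu_0$ is a worst-case attack on $\operatorname{sign}H$. Its risk is therefore the error of the likelihood-ratio test between $P_+$ and $P_-$, which equals the lower bound. ∎

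## C Proof of Theorem 2 (The optimal classifier for two types)

Let $z'$ be the point of the segment $[u_1,u_2]$ closest to $\mu$. The vector $\mu-z'$ is a convex combination of $\mu-u_1$ and $\mu-u_2$. So for $u\in S_i$,
$$(\mu-z')\cdot u\le(\mu-z')\cdot u_i\le(\mu-z')\cdot z'.$$
Hence $z'=z$. If $\beta\in\{0,\frac12,1\}$, a linear classifier is optimal by (1).

Now let $0<\beta<1$, so that $w\perp v$. We apply Lemma 7 with $F=\{u_1,u_2\}$ and $u_0=u_2$. Then $\Gamma=\mathbb Zv$, $F_0=\{-\beta v,(1-\beta)v\}$ and $m=w+\beta v$.

**Condition 1.** Let $\pi_t$ be the law on $\mathbb Z$ with weights proportional to $e^{-(k+t)^2|v|^2/(2\sigma^2)}$. For $T=x+\mathbb Zv$ and $t=t(x)$, the measures $\nu_T$ and $\nu_{T+F_0}$ are the laws of $x+kv$ and $x+(k'-\beta)v$, where $k\sim\pi_t$ and $k'\sim\pi_{t-\beta}$.

The family $\pi_t$ has monotone likelihood ratios, so $\pi_t\preceq\pi_{t-\beta}\preceq\pi_{t-1}$ in the stochastic order. Also, $\pi_{t-1}$ is $\pi_t$ shifted by $+1$. The quantile coupling therefore satisfies $k\le k'\le k+1$. This couples $\nu_T$ and $\nu_{T+F_0}$ with a difference that always lies in $F_0$, which implies condition 1.

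**Condition 2.** Let $b(x)=-\sigma^2\nabla\log\Theta(x)$, which is the mean of $\nu_{x+\Gamma}$. The coupling gives $b(x-\beta v)-b(x)\in[u_1,u_2]-z$. Since also $b(x-w)=b(x)-w$, we get
$$b(x)-b(x-m)\in\mu-[u_1,u_2]\qquad\text{for all }x.$$
Thus $\sigma^2\nabla H(x)=b(x+m)-b(x-m)$ is a nonnegative combination of $\mu-u_1$ and $\mu-u_2$. Condition 2 now follows from the hypothesis.

By Poisson summation, $\vartheta$ is the density of $\mathcal N(0,\sigma^2/|v|^2)$ modulo $1$. This turns the conclusions of Lemma 7 into the stated formulas.

Finally, if $\beta\ne\frac12$, the functions $\vartheta(t-\beta)$ and $\vartheta(t+\beta)$ have different first Fourier coefficients. The test $\operatorname{sign}(w\cdot x)$ between $P_+$ and $P_-$ has error $\mathrm{LIN}(U)$, and it then disagrees with $\operatorname{sign}H$ on an open set where $H\neq0$. So $\mathrm{OPT}(U)<\mathrm{LIN}(U)$. ∎

## D Proof of Theorem 3 (The optimal classifier for polytopes)

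We check the conditions of Lemma 7. Constants here may depend on $\mu$ and the polytopes, but not on $\sigma$.

Let $W=\operatorname{span}\Gamma$ and $k=\dim W$. Let $V$ be the sum of the direction spaces of the nonempty faces $F\cap S_i$. Then $V\subset\Gamma$, and $\Gamma/V$ is finitely generated. Being closed and countable, $\Gamma/V$ is discrete. So $\Gamma=V\oplus\Lambda$, where $\Lambda$ is a full-rank lattice in $W\cap V^\perp$. The sum of $n$ copies of $F-F$ contains a neighborhood of $0$ in $V$. It follows that
$$\text{each }g\in\Gamma\text{ is a sum of }O(1+|g|)\text{ elements of }F-F.\tag{4}$$
For $x\in W$, Poisson summation gives
$$\Theta(x)=c\,\sigma^k\sum_{\xi\in\Lambda^*}e^{-2\pi^2\sigma^2|\xi|^2}\cos(2\pi\xi\cdot x).\tag{5}$$
The sum in (5) is $1+O(e^{-c'\sigma^2})$, and its gradient is $O(e^{-c'\sigma^2})$.

**Condition 2.** By (5), $\sigma^2\nabla H\to2w$ uniformly as $\sigma\to\infty$. Moreover $\nabla H\perp V$. Choose $u_i\in F\cap S_i$ if this set is nonempty, and $u_i=u_0$ otherwise. It suffices to check the vertices $u$ of $S_i$. If $u\in F$, then $u_i-u\in V$, so the inner product is zero. Otherwise $w\cdot(u_i-u)>0$, so the inner product is positive for large $\sigma$.

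**Condition 1.** Translations orthogonal to $W$ commute with the construction of $\nu_T$, so we may assume $T\subset W$. Write $T'=T+F_0$, $\nu=\nu_T$ and $\nu'=\nu_{T'}$. Suppose that $A'=A+F_0$ satisfies $\nu'(A')<\nu(A)$. By inner regularity we may take $A$ compact. We will show that $A'$ is almost invariant under $\Gamma$, and deduce that $\nu'(A')>1/2$ for large $\sigma$, uniformly in $T$ and $A$.

Let $X$ have law $\nu$ conditioned on $A$. For $u\in F_0$, formula (5) gives
$$\nu'(A+u)=\big(1+O(\sigma^{-2})\big)\,\nu(A)\,\mathbb Ee^{-u\cdot X/\sigma^2}.\tag{6}$$
As $A+u\subset A'$, we get $\mathbb Ee^{-u\cdot X/\sigma^2}\le1+O(\sigma^{-2})$. By convexity this extends to all $u\in\operatorname{conv}F_0$, a set that contains a ball around $0$ in $W$. Jensen's inequality then gives $|\mathbb EX|=O(1)$. Averaging over $\pm u$ and using $\cosh s\ge1+s^2/2$ gives $\mathbb E|X|^2=O(\sigma^2)$.

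Applying Jensen's inequality in (6), we now find $\nu'(A+u)\ge(1-O(\sigma^{-2}))\nu(A)$. If $s=u'-u$ with $u,u'\in F_0$, every $x\in A+u$ has $x+s\in A'$. Hence
$$\nu'\{x\in A':x+s\notin A'\}=O(\sigma^{-2})\,\nu(A)\qquad\text{for all }s\in F-F.\tag{7}$$

Let $D=\{x\in T':|x|\le M\sigma\}$. Choose the constant $M$ so that $\nu'(D)\ge3/4$ and $\Pr[X+u_0-z\in D]\ge1/2$. On balls of radius $O(\sigma)$ around $0$, the densities of $\nu$ and $\nu'$ with respect to Haar measure are of order $\sigma^{-k}$. Writing $\operatorname{vol}$ for Haar measure, we thus have $\operatorname{vol}(A'\cap D)\ge c\,\sigma^k\nu(A)$.

Take $g\in\Gamma$ with $|g|\le2M\sigma$, and split it into $O(\sigma)$ steps by (4). All partial sums have norm $O(\sigma)$. Applying (7) to each step gives
$$\operatorname{vol}\{x\in A'\cap D:x+g\notin A'\}=O(\sigma^{k-1})\,\nu(A).$$
Integrating over these $g$ yields
$$\operatorname{vol}(A'\cap D)\cdot\operatorname{vol}(D\setminus A')=O(\sigma^{2k-1})\,\nu(A).$$
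So $\nu'(D\setminus A')=O(1/\sigma)$, and $\nu'(A')>1/2$ for large $\sigma$.

To conclude, let $A''=T'\setminus A'$. The set $A''-F_0$ is disjoint from $A$, so
$$\nu(A''-F_0)\le1-\nu(A)<\nu'(A'')<\tfrac12.$$
Thus $A''$ violates condition 1 for $-F_0$. The argument above, applied to $-F_0$, gives $\nu(A''-F_0)>1/2$, a contradiction. ∎

## E Proof of Theorem 4 (The largest gain for small perturbations)

We may take $\sigma=1$.

**Upper bound.** Let $f$ be a classifier, let $A=\{f=-1\}$, and let $\varepsilon$ be the error term in Theorem 5 for $R=2r$. The errors of $f$ on the two classes are
$$\gamma(A-\mu+U)\ge\gamma(A-w)-\varepsilon,\qquad \gamma(A^c+\mu+U)\ge\gamma(A^c+w)-\varepsilon.$$
By the Neyman–Pearson lemma, their average is at least $\bar\Phi(|w|)-\varepsilon=\mathrm{LIN}(U)-\varepsilon$.

**Lower bound.** Define $L\in(0,1)$ by $L^2+4L^4=4r^2$. In $\mathbb R^2$, let $u_{1,2}=(\pm L/2,L^2)$, which have norm $r$, and let $S_i=[-u_i,u_i]$. Take $\mu=\frac14u_1+\frac34u_2\in K$, so that $\mathrm{LIN}(U)=1/2$. Consider the odd function
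$$h(x)=x_2+\frac{L^2}{\pi}\sin\frac{2\pi x_1}{L}.$$
It has period $u_1-u_2$, and $\nabla h\cdot u_i\ge0$ for both $i$. So $x\mapsto x-yu_2$ is a worst-case attack on $\operatorname{sign}h$. Since $\mu-u_2=(L/4,0)$, the robust accuracy is
$$\tfrac12+\mathbb E\,\psi(2\pi G_1/L),\qquad\text{where }\psi(s)=\Phi\big(\tfrac{L^2}{\pi}\cos s\big)-\tfrac12.$$

We have $\psi(s)=\sum_{k\text{ odd}}c_k\cos ks$, with $c_1\ge\phi(1/\pi)L^2/\pi\ge L^2/10$ and $|c_k|\le L^2$. Hence
$$\mathbb E\,\psi(2\pi G_1/L)=\sum_{k\text{ odd}}c_k\,e^{-2\pi^2k^2/L^2}\ge\frac{L^2}{20}\,e^{-2\pi^2/L^2}.$$
The bound follows from $L^2\ge4r^2/5$ and $L^{-2}\le(2r)^{-2}+4$. ∎

## F Proof of Theorem 5 (A small set can imitate its convex hull)

All constants here are universal. Call a quantity *negligible* if it is at most $CR^{-C}e^{-2\pi^2/R^2}$. By enlarging $C$, we may assume that $R$ is smaller than any fixed constant.

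After translating $A$ and $F$, we may assume $z=0$. Choose finitely many $v_1,v_2,\ldots\in-F$ and weights $\beta_j>0$ with $\sum\beta_j=1$ and $\sum\beta_jv_j=0$. Then $|v_j-v_k|\le R$ and $|v_j|\le R$. Let $X\sim\gamma$. We will construct functions $p_j\ge0$ with $\sum_jp_j\le1$ such that
$$\sup_{|h|\le1}\Big|\sum_j\mathbb E\big[p_j(X)\,h(X+v_j)\big]-\mathbb E\,h(X)\Big|\quad\text{is negligible.}\tag{8}$$
The theorem follows by taking $h=\mathbf 1_A$, because $X+v_j\in A$ implies $X\in A+F$.

We first describe the idea. Let $Y$ be an independent copy of $X$, and put $Z=X+iY$ and $t_j=v_j\cdot X+i\,v_j\cdot Y$. We represent densities with respect to $\gamma$ as $\mathbb E[m(Z)\mid X]$, which is the classical inverse Segal–Bargmann transform. For holomorphic $m$, a shift by $v_j$ multiplies $m$ by $e^{t_j}$. So we want $\sum\beta_jm_j=\sum\beta_je^{t_j}m_j=1$. Since $\sum\beta_jt_j=0$, a solution is
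$$m_j=\frac{B(t_j)}{\sum_k\beta_kB(t_k)},\qquad B(t)=\frac{t}{e^t-1}.$$
We show that singularities only appear once some $|t_j-t_k|$ is about $2\pi$, and we truncate them at a cost that does not depend on the number of points.

**The construction.** Let $\kappa=R^2$ and $\rho=2\pi-\kappa$. For $|v|\le R$ we have $\Pr[|v\cdot Z|\ge s]\le e^{-s^2/(2R^2)}$. Therefore
$$\mathbb E\big[e^{|v\cdot Z|}\,\mathbf 1\{|v\cdot Z|\ge\rho\}\big]\quad\text{is negligible.}\tag{9}$$
Let $\tilde t_j$ be the projection of $t_j$ onto the disc $|t|\le\rho$. The poles of $B$ nearest to $0$ are simple and lie at $\pm2\pi i$. So $|B|\le C/\kappa$ and $|B'|\le C/\kappa^2$ on this disc. Define
$$Q=\sum_k\beta_kB(\tilde t_k),\qquad J=\frac{\overline Q}{\max(|Q|,\kappa/20)^2},\qquad m_j=B(\tilde t_j)\,J,$$
and let $p_j(x)=\beta_j\operatorname{Re}\mathbb E[m_j\mid X=x]$. As a function of $Z$, each $m_j$ is bounded by $C\kappa^{-2}$ and has Lipschitz constant at most $C\kappa^{-5}$. The truncations are inactive outside the events
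$$E_j=\{|t_j|\ge\rho\},\qquad E_0=\{|Q|\le\kappa/20\}.$$

**Step 1: $\Pr[E_0]$ is negligible.** Let $g(\theta)=\frac\theta2\cot\frac\theta2$. Its Taylor series has only even powers, and all coefficients after the constant term $1$ are negative. So $g$ is concave and at most $1$ on $(-2\pi,2\pi)$. For $t=s+i\theta$ with $|\theta|<2\pi$,
$$\operatorname{Re}\Big(B(t)+\frac t2\Big)=\frac{\frac12s\sinh s+\frac12\theta\sin\theta}{(\cosh s-1)+(1-\cos\theta)}\ge g(\theta).\tag{10}$$
Here we used $\frac12s\sinh s\ge\cosh s-1$ and $\frac12\theta\sin\theta=g(\theta)(1-\cos\theta)$.

Put $\delta=\kappa^3$. By (9) and Markov's inequality, outside an event of negligible probability we have
$$\Big|\sum_j\beta_j\tilde t_j\Big|\le\sum_j\beta_j|t_j|\mathbf 1_{E_j}\le\delta,\qquad\sum_{j,k}\beta_j\beta_k\mathbf 1\{|t_j-t_k|>\rho\}<\delta^2.\tag{11}$$

Assume (11) and let $\theta_j=\operatorname{Im}\tilde t_j$. Let $a,b\ge0$ be the least numbers such that $\{j:\theta_j<-a\}$ and $\{j:\theta_j>b\}$ each have weight at most $\delta$. We claim that $a+b\le\rho$. If $a=0$ or $b=0$, this follows from $|\theta_j|\le\rho$. Otherwise $\{j:\theta_j\le-a\}$ and $\{k:\theta_k\ge b\}$ both have weight above $\delta$. By (11), some pair from these sets has $|\theta_j-\theta_k|\le|t_j-t_k|\le\rho$, which proves the claim.

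Increase $a$ until $a+b=\rho$, and let $\lambda$ be the affine function that agrees with $g$ at $-a$ and $b$. If $ab=0$, then $\lambda(0)=1$. Otherwise,
$$\lambda(0)=\frac{b\,g(a)+a\,g(b)}{\rho}=\frac{ab\,\sin(\rho/2)}{2\rho\,\sin(a/2)\sin(b/2)}\ge\frac{2\sin(\rho/2)}\rho\ge\frac\kappa7.$$
By concavity, $g\ge\lambda$ on $[-a,b]$, and this interval contains all the $\theta_j$ except for weight $2\delta$. On $[-\rho,\rho]$, the quantities $|g|$, $|\lambda|$ and $|\lambda'|$ are at most $C/\kappa$. So (10) and (11) give
$$\operatorname{Re}Q\ge\sum_j\beta_jg(\theta_j)-\frac\delta2\ge\lambda(0)-\frac{C\delta}\kappa>\frac\kappa{20}.$$
Thus (11) excludes $E_0$.

**Step 2: $p_j\ge0$ and $\sum p_j\le1$.** The second property holds because $\sum\beta_jm_j=QJ\in[0,1]$.

For the first, consider the convex set
$$\Sigma=\{q\in\mathbb C:10^{-2}\le\operatorname{Re}q\le7,\ |\arg q|\le\pi/8\}.$$
The function $B$ maps $[-2\pi,2\pi]$ into its interior. So there is $c_0>0$ such that $|v_k\cdot Y|\le c_0$ implies $B(\tilde t_k)\in\Sigma$, whatever the value of $X$.

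Fix $j$ and $X=x$. By Markov's inequality, with probability at least $1-4\kappa^{-2}e^{-c_0^2/(2\kappa)}$ the bound $|v_k\cdot Y|\le c_0$ holds for $k=j$ and for all $k$ outside a set of weight $\kappa^2$. On that event $Q$ is within $C\kappa$ of $\Sigma$. Hence $m_j=B(\tilde t_j)/Q$ has modulus at least $10^{-3}$ and argument in $[-\pi/3,\pi/3]$. Off that event, $|m_j|\le C\kappa^{-2}$. So $p_j(x)>0$ once $R$ is small enough.

**Step 3: proof of (8).** As (8) bounds the total variation of a finite signed measure, it suffices to treat smooth, compactly supported, real $h$.

Let $D_j=v_j\cdot(\nabla_X+i\nabla_Y)$. This operator annihilates holomorphic functions of $Z$. Gaussian integration by parts gives $\mathbb E[t_j\Psi]=\mathbb E[D_j\Psi]$ for bounded Lipschitz $\Psi$. Therefore
$$\frac{d}{ds}\,\mathbb E\big[h(X+(1-s)v_j)\,e^{st_j}m_j\big]=\mathbb E\big[h(X+(1-s)v_j)\,e^{st_j}D_jm_j\big].$$
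Integrating over $s\in[0,1]$, we obtain
$$\big|\mathbb E[h(X+v_j)m_j]-\mathbb E[h(X)e^{t_j}m_j]\big|\le\mathbb E\big[e^{|t_j|}\,|D_jm_j|\big].\tag{12}$$

The function $B(\tilde t_k)$ is holomorphic off $E_k$, and $J=1/Q$ off $E_0$. So, almost everywhere,
$$|D_jm_j|\le C\kappa^{-5}\Big(\mathbf 1_{E_j}+\mathbf 1_{E_0}+\sum_k\beta_k\mathbf 1_{E_k}\Big).$$
Off $E_j$ we have $e^{|t_j|}\le e^{2\pi}$, and on $E_j$ we use (9). Together with Step 1, this shows that the right side of (12) is negligible, uniformly in $j$.

Finally, $\sum\beta_jt_j=0$ gives
$$\sum_j\beta_je^{t_j}m_j-1=(QJ-1)+J\sum_j\beta_j\Big[(e^{t_j}-1)B(\tilde t_j)-t_j\Big].$$
Here $|QJ-1|\le\mathbf 1_{E_0}$ and $|J|\le20/\kappa$. The $j$-th bracket vanishes off $E_j$, and has modulus at most $C\kappa^{-1}e^{|t_j|}$ on $E_j$. So the left side has negligible $L^1$ norm. Summing (12) with weights $\beta_j$ and taking real parts proves (8). ∎

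## G Proof of Theorem 6 (The largest gain in budget for $\ell_p$-balls)

**(a)** The case $d=1$ is trivial, so let $d\ge2$. We will find indices $i,j$ with
$$K\subset d^{1/8}\operatorname{conv}(S_i\cup S_j).\tag{13}$$
Since $\operatorname{conv}(S_i\cup S_j)\subset U+U$, the result then follows from (1) and (2).

Let $S_k$ have exponent $1/s_k$ and radius $\epsilon_k>0$, where $s_k\in[0,1]$. Define $l_k(a)=\log_d\epsilon_k-as_k$, and let $J_k$ be the set of $a\in[0,1]$ where $l_k(a)\ge\max_{k'}l_{k'}(a)-\frac18$. The $J_k$ are closed intervals that cover $[0,1]$.

We claim that two of them suffice. Take the interval $J_i\ni0$ that reaches furthest to the right, and the interval $J_j\ni1$ that reaches furthest to the left. Suppose that some $a$ lies in neither. Then no interval contains both $0$ and $a$, or both $a$ and $1$. Choose highest lines at $0$, $a$ and $1$, and let their slopes be $-s$, $-s'$ and $-s''$. The first line exceeds the second by more than $\frac18$ at $0$, and the second exceeds the first by more than $\frac18$ at $a$. So $a(s-s')>\frac14$, and likewise $(1-a)(s'-s'')>\frac14$. This gives the contradiction
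$$1\ge s-s''>\frac1{4a}+\frac1{4(1-a)}\ge1.$$

Now fix $\xi\ne0$ and let $\psi(s)=\log_d\|\xi\|_{1/(1-s)}$. The support function of $S_k$ at $\xi$ is $\epsilon_kd^{\psi(s_k)}$. By Hölder's inequality, $\psi$ is convex, non-increasing and $1$-Lipschitz on $[0,1]$. Given $k$, take a supporting line of $\psi$ at $s_k$ with slope $-a\in[-1,0]$. Say $a\in J_i$. Then
$$\log_d\epsilon_i+\psi(s_i)\ge l_i(a)+as_k+\psi(s_k)\ge\log_d\epsilon_k+\psi(s_k)-\tfrac18.$$
So the support function of each $S_k$ is at most $d^{1/8}$ times the larger of those of $S_i$ and $S_j$. This proves (13).

**(b)** Split the coordinates into blocks $I_1,I_2,I_3$ of sizes $1,\tau^4,\tau^8$. Let $(a_1,a_2,a_3)=(\tau,\tau^{-2},\tau^{-3})$ and $u_j=a_j\mathbf 1_{I_j}$. Take $S_1,S_2,S_3$ to be the $\ell_1,\ell_2,\ell_\infty$-balls of radii $\tau,1,\tau^{-3}$. Then $u_j\in S_j$. The mean $\mu=(u_1+u_2+u_3)/3$ lies in $K$, so $\mathrm{LIN}(U)=1/2$.

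An $\ell_p$-perturbation of norm $\epsilon$ changes the average over $I_j$ by at most $\epsilon|I_j|^{-1/p}$. As multiples of $a_j$, these bounds are:

| | $I_1$ | $I_2$ | $I_3$ |
|---|---|---|---|
| $\ell_1$ | $1$ | $\tau^{-1}$ | $\tau^{-4}$ |
| $\ell_2$ | $\tau^{-1}$ | $1$ | $\tau^{-1}$ |
| $\ell_\infty$ | $\tau^{-4}$ | $\tau^{-1}$ | $1$ |

So any perturbation in $\frac\tau6U$ changes at least two of the three averages by at most $a_j/6$.

Let $f$ be the majority of the signs of the three averages. It is robustly correct whenever, for each $j$, the average of $yx$ over $I_j$ exceeds $a_j/6$. That average has mean $a_j/3$, and it falls below $a_j/6$ with probability $\bar\Phi(|u_j|/(6\sigma))$. Since $|u_j|\ge1$, a union bound completes the proof. ∎
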